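# For Most $k$, Every Multi-Swap Local Optimum Is Optimal up to a Small Higher-Moment Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search for Euclidean $k$-means can stop a factor $9-\varepsilon$ from the optimum for any constant swap size, and Beretta, Cohen-Addad, Lattanzi and Parotsidis (NeurIPS 2023) match this factor using $k$-means++ sampling. We study how many values of $k$ can be bad for a single data set.

Write $\|A\|_t$ for the $t$-th power mean of the distances from the data to the centers $A$, and fix $1\le z<q$. Take any data set in any metric space and any range $[a,pa]$, and give each $k$ in it weight $1/k$. For all but a $\mathrm{poly}(1/\varepsilon)/\log p$ fraction of these $k$, every $p$-swap local optimum $C$ of $\|\cdot\|_z$ satisfies $\|C\|_z\le\|O\|_z+\varepsilon\|O\|_q$ against every set $O$ of $k$ centers. No point is discarded and no center is added. This is a $(1+O(\varepsilon))$-approximation whenever some optimal solution has $\|O\|_q=O(\|O\|_z)$.

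For Euclidean $k$-means and the same values of $k$, multi-swap $k$-means++ reaches this bound with $\sqrt2\|O\|_2$ in place of $\|O\|_2$, and averaging samples removes the $\sqrt2$. The rate $1/\log p$ is optimal, and the theorem fails for $q=z$.

## 1 Introduction

Many tasks in data analysis call for summarizing a large point set by a few representatives. The standard formulation is Euclidean $k$-means: given $P\subseteq\mathbb R^D$, choose $k$ centers that minimize the average squared distance from a point to its closest center.

The best known polynomial-time ratio for this problem is $3+\ln2+\varepsilon$ [ACC+26]. In general metrics the best known ratio is $4.9+\varepsilon$ [ACC+26], and beating $1+8/e$ is NP-hard [JMS02]. For metric $k$-median the threshold is $1+2/e$ [Ope26].

In practice one uses $k$-means++ [AV07], which local search improves to a constant ratio [LS19]. Beretta et al. [BCLP23] swap $p$ sampled centers at a time. They obtain ratio $10.48$ with input points as centers, and $9+\varepsilon$ with averages of samples. Larger swaps cannot help further in the worst case, because Kanungo et al. [KMN+04] give local optima of ratio $9-\varepsilon$ for every $p$.

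That example is built for one value of $k$, whereas in quantization or summarization $k$ is a budget that is known only roughly. This suggests a different measure of what larger swaps achieve. On a fixed worst-case data set, for how many values of $k$ can a $p$-swap local optimum be bad?

**Our Contributions.** Let $\|A\|_t$ be the $t$-th power mean of the distances from $P$ to $A$. Then $k$-median minimizes $\|A\|_1$ and $k$-means minimizes $\|A\|_2$. Fix exponents $1\le z<q\le\infty$, which may be arbitrarily close. We consider the guarantee
$$\|C\|_z\le\|O\|_z+\varepsilon\|O\|_q\quad\text{for every set $O$ of at most $k$ centers.}\tag{1}$$
In the example of [KMN+04], and in the hard instances of [JMS02], all points are equally far from the optimal centers. So for small $\varepsilon$ and worst-case $k$, local search violates (1), and in general metrics (1) is NP-hard to achieve. Below, fractions of values of $k$ are weighted by $1/k$.

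- In every metric space, *every* $p$-swap local optimum satisfies (1), except for a $\mathrm{poly}(1/\varepsilon)/\log p$ fraction of the values of $k$ in each range $[a,pa]$ (Theorem 3). Hence it suffices to randomize $k$ within a factor that depends on neither $n$ nor the dimension.
- For Euclidean $k$-means and the same values of $k$, the multi-swap algorithm of [BCLP23] achieves (1) with $\sqrt2\|O\|_2$ in place of $\|O\|_2$. No algorithm that uses input points as centers has a smaller constant. A variant that averages samples achieves (1) itself. For fixed $\varepsilon,p,q$, both run in time $nD\cdot\mathrm{poly}(k)$ (Theorem 9).
- Both restrictions are needed. The exceptional fraction can be $\Omega(1/\log p)$ for Euclidean $k$-means (Theorem 10). For $q=z=2$ and prescribed candidate centers, it can be $1/5$ for every $p$ (Theorem 11).

We do not improve the worst-case ratio for a prescribed $k$, and we give no test for whether a given $k$ is exceptional.

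**Additional Related Work.** Local search is an approximation scheme in bounded dimension, in doubling metrics and in minor-free metrics [FRS19, CKM19]. It is also near-optimal on stable instances [CS17], and when its clusters do not cross the optimal ones [BCF+26]. These results restrict the instance or the solution, while Theorem 3 restricts neither. From [FRS19, CKM19] we take the strategy of cutting two solutions into small pieces and grouping the pieces into balanced swaps. From [CKM19] we take the idea of first deleting a few optimal centers.

The notions of captured and lonely centers come from [AGK+04, KMN+04, GT08]. Lemma 6 below is the standard single-swap analysis, together with its version for a smaller comparison solution [MMSW16].

Rubinstein and Zhao [RZ22] introduced random budgets for submodular maximization. There, a constant-factor hardness survives every budget distribution. Rozhoň [Roz26] studies $k$-means++ with a random number of centers.

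Our main new tool is a dichotomy that replaces the separator theorems of [FRS19, CKM19]. At most scales, nearly every point is either deep inside a set of one fixed family of small sets, or close to the boundary in whichever family of small sets we test. The first kind of point is handled by swapping whole pieces. The second kind loses almost nothing when a few centers are removed. The count of bad scales is in the spirit of measured descent [KLMN05] and of increment proofs of regularity lemmas.

## 2 Preliminaries

**Notation.** An instance consists of a multiset $P$ of $n$ points and a set $F$ of candidate centers, in a metric space with distance $d$. Euclidean $k$-means is the case $F=\mathbb R^D$, $z=2$. Sets of centers may contain repeated points, which we treat as distinct centers.

The *mass* of $Q\subseteq P$ is $w(Q)=|Q|/n$. For $f:P\to\mathbb R$ let $\|f\|_t=(\frac1n\sum_x|f(x)|^t)^{1/t}$, and let $\|f\|_\infty=\max_x|f(x)|$. For a set of centers $A$, put
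$$d_A(x)=d(x,A),\qquad\|A\|_t=\|d_A\|_t,\qquad\mathrm{cost}(Q,A)=\frac1n\sum_{x\in Q}d_A(x)^z.$$
We write $A[x]$ for the center of $A$ closest to $x$, with ties broken in a fixed way. A set $C\subseteq F$ is *$p$-stable* if replacing at most $p$ of its centers by equally many candidates never lowers $\mathrm{cost}(P,C)$.

When we compare $C$ with another set $O$, we abbreviate $c_x=C[x]$ and $o_x=O[x]$. The *cell* of $c$ is $\{x\in P:c_x=c\}$. The center $C[o]$ *captures* $o$. For any $x$ and $o$,
$$d(x,C[o])\le d(x,o)+d(o,c_x)\le d_C(x)+2d(x,o).\tag{2}$$

The next two lemmas concern Euclidean $k$-means and are used only in Section 4. Let $\mu(Q)$ be the mean of $Q$. A *$D^2$-sample* is a point of $P$ drawn with probability proportional to $d_C(x)^2$. The first lemma is folklore.

**Lemma 1.** For nonempty $Q$ and any $y$, we have $\mathrm{cost}(Q,y)=\mathrm{cost}(Q,\mu(Q))+w(Q)\,d(y,\mu(Q))^2$.

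The second is a version of the core-sampling argument of [LS19, BCLP23].

**Lemma 2.** Let $|C|=k$, $\mathrm{ALG}=\mathrm{cost}(P,C)>0$, $v=\mathrm{cost}(Q,\mu(Q))$ and $0<\eta\le1$. The inequality
$$\mathrm{cost}(Q,y)\le(2+8\eta)v+\eta\,\mathrm{ALG}/k$$
holds either for some $y\in C$, or for a $D^2$-sample $y$ with probability at least $\eta^4/(18k)$.

*Proof.* Put $\rho^2=v/w(Q)$ and $\Delta=d(\mu(Q),C)$. By Lemma 1, $y=C[\mu(Q)]$ works unless $\Delta>(1+2\eta)\rho$ and $w(Q)\Delta^2>\eta\,\mathrm{ALG}/k$. Suppose that both hold.

Every point of $Q$ within $(1+\eta)\rho$ of $\mu(Q)$ works, again by Lemma 1. These points have mass at least $\eta w(Q)/2$, by Markov's inequality. Each is at distance at least $\Delta-(1+\eta)\rho\ge\eta\Delta/3$ from $C$. So they carry cost at least $\eta^3w(Q)\Delta^2/18\ge\eta^4\mathrm{ALG}/(18k)$. ∎

## 3 Multi-Swap Local Search for Most $k$

Fix $1\le z<q\le\infty$. Constants hidden in $O(1)$ depend only on $z$ and $q$.

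**Theorem 3.** For every instance, every $0<\varepsilon\le1/2$ and every integer $p\ge2$, there is a set $E$ of positive integers such that:

1. For every $a\ge1$, we have $\sum_{k\in E\cap[a,pa]}1/k\le\varepsilon^{-O(1)}$.
2. For every $k\notin E$, every $p$-stable set $C$ of $k$ centers satisfies (1).

For an integer $a$, the sum of $1/k$ over all integers in $[a,pa]$ is at least $\ln p$. This gives the following.

**Corollary 4.** Let $a$ be a positive integer, and draw $k$ from $[a,pa]$ with probability proportional to $1/k$. With probability at least $1-\varepsilon^{-O(1)}/\ln p$, every $p$-stable set $C$ of $k$ centers has both of the following properties.

- $\|C\|_z\le(1+\varepsilon)\|O\|_q$ for every set $O$ of $k$ centers.
- If some optimal solution $O$ has $\|O\|_q\le\kappa\|O\|_z$, then $\mathrm{cost}(P,C)$ is within a factor $(1+\varepsilon\kappa)^z$ of the optimum.

In particular, $p=2^{\mathrm{poly}(1/\varepsilon)}$ makes the failure probability at most $\varepsilon$.

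### 3.1 Analysis of Multi-Swap Local Search

**Plans.** Let $|O|\le|C|=k$. A *$p$-plan* for $C$ against $O$ consists of:

- a map $\sigma:P\to O$;
- disjoint nonempty sets $In_1,In_2,\dots\subseteq O$ whose union contains $\sigma(P)$;
- sets $Out_t\subseteq C$, not necessarily disjoint, with $|Out_t|=|In_t|\le p$.

Let $Q_o=\sigma^{-1}(o)$ and $P_t=P\setminus\sigma^{-1}(In_t)$. Define
$$\mathrm{Reassign}(t)=\mathrm{cost}(P_t,C\setminus Out_t)-\mathrm{cost}(P_t,C).$$
The *error* of the plan is $\sum_t\mathrm{Reassign}(t)$ plus $\frac1n\sum d(x,\sigma(x))^z$, where the last sum is over the points with $d(x,\sigma(x))>d_O(x)$.

**Observation 5.** Choose any point $\hat o$ for each $o\in In_t$. Replacing $Out_t$ by these points changes the cost by at most
$$\sum_{o\in In_t}\big(\mathrm{cost}(Q_o,\hat o)-\mathrm{cost}(Q_o,C)\big)+\mathrm{Reassign}(t).$$
Taking $\hat o=o$ and summing over $t$ shows that a $p$-stable $C$ has $\mathrm{cost}(P,C)\le\mathrm{cost}(P,O)+\text{error}$.

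**Lemma 6.** Let $|O|=k'\le k$ and $G=(\|C\|_z+2\|O\|_z)^z-\|C\|_z^z$. There is a $1$-plan with $\sigma(x)=o_x$ and error at most $2G$. If $k'<k$, there is also one with error at most $Gk'/(k-k')$. Moreover, every $1$-stable $C$ has $\|C\|_z\le10z\|O\|_z$.

*Proof.* Let $g_c=\frac1n\sum_{x:\,c_x=c}\big((d_C(x)+2d_O(x))^z-d_C(x)^z\big)$. Minkowski's inequality gives $\sum_cg_c\le G$. If $c$ captures nothing except possibly $o$, then by (2) the swap $(\{o\},\{c\})$ has reassignment cost at most $g_c$.

Call $c$ *lonely* if it captures nothing, and let $c^*$ be a lonely center with least $g_c$. There are at least $k-k'$ lonely centers. So pairing every $o$ with $c^*$ gives the second plan.

For the first plan, pair $o$ with $C[o]$ if $C[o]$ captures only $o$, and with $c^*$ otherwise. If the second case occurs $j$ times, there are at least $j/2$ lonely centers. So the error is at most $2G$.

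Finally, suppose that $\|C\|_z>10z\|O\|_z$. Then $\mathrm{cost}(P,O)+2G\le(0.1+2(e^{1/5}-1))\,\mathrm{cost}(P,C)<\mathrm{cost}(P,C)$. By Observation 5, $C$ is not $1$-stable. ∎

**Plateaus.** Put $\eta=\varepsilon/100$ and
$$b(k)=\inf_{O\subseteq F,\ |O|\le k}\big(\|O\|_z+\eta\|O\|_q\big).$$
This function is non-increasing. For $\beta$ an integer power of $1+\eta$, the *plateau of radius $\beta$* is the interval $\{k:\beta/(1+\eta)\le b(k)<\beta\}$.

For each nonempty plateau, let $k_0$ be its first element. Fix a set $O$ of $k_0$ centers with
$$\|O\|_z\le\beta,\qquad\|O\|_q\le\beta/\eta.\tag{3}$$
When we consider a value $k$ in the plateau, we may pad $O$ to size $k$ with copies of one of its centers.

Call $k$ *good* if every set $C$ of $k$ centers with $\|C\|_z\le10z\beta$ has a $p$-plan against $O$ with error at most $\eta\beta^z$. Let $E$ be the set of values that lie in a plateau and are not good.

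For such $C$ we have $G\le(12z\beta)^z$. So, by Lemma 6,
$$k\in E\ \Longrightarrow\ k<\Lambda k_0,\qquad\text{where }\Lambda=1+(12z)^z/\eta.\tag{4}$$

**Interiors.** The *$r$-interior* of $S\subseteq P$ consists of those $x\in S$ such that every point of $P$ within distance $r$ of $x$ lies in $S$. A *$u$-family* is a collection of disjoint subsets of $P$, each of mass at most $u$. Its $r$-interior is the union of the $r$-interiors of its sets.

Let $H(r,u)\in[0,1]$ be the largest mass of the $r$-interior of a $u$-family. It is non-increasing in $r$ and non-decreasing in $u$. The key lemma says that $k$ can be bad only where $H$ changes noticeably.

**Lemma 7.** There are integers $1/\delta$ and $M$, depending only on $\eta,z,q$ and bounded by $\eta^{-O(1)}$, with the following property. Let $k$ lie in the plateau of radius $\beta$, and let $C$ be a set of $k$ centers with $\|C\|_z\le10z\beta$. Then there is an integer $\ell$, with $\max(1,k-k_0)\le\ell\le k$, for which the following holds. If some $u$ satisfies
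$$1\le u\ell\le p/M\qquad\text{and}\qquad H(\delta\beta,Mu)\le H(M\beta,u)+\delta,\tag{5}$$
then $C$ has a $p$-plan against $O$ with error at most $\eta\beta^z$.

*Proof of Theorem 3.* We start with the second claim. Let $k\notin E$ and let $C$ be $p$-stable. If $b(k)=0$, then $\|C\|_z=0$ by Lemma 6. Otherwise $k$ is good, and Lemma 6 gives $\|C\|_z\le10z\beta$. Observation 5 then gives $\|C\|_z\le(1+\eta)\beta\le(1+\eta)^2b(k)$. For any set $O'$ of at most $k$ centers, this is at most $\|O'\|_z+5\eta\|O'\|_q$.

For the first claim, put $N=1/\delta$. We may assume that $p\ge M^{2N}$, since otherwise the trivial bound $1+\ln p$ suffices. For each $k\in E$, fix a set $C$ showing that $k$ is not good, and let $\ell(k)$ be the integer that Lemma 7 gives for it.

For $V>0$, call a plateau *$V$-bad* if it contains some $k\in E$ with $V\le\ell(k)<\sqrt p\,V$. We claim that the number of $V$-bad plateaus is at most
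$$T=N\lceil\log_{1+\eta}(M/\delta)\rceil.$$

Suppose not. Then we can pick $N$ of them whose radii satisfy $M\beta_i\le\delta\beta_{i+1}$ for $1\le i<N$. Let $\ell_1,\dots,\ell_N\in[V,\sqrt p\,V)$ be the corresponding integers, and put $u_i=M^{N-i}/V$. For $1\le i\le N$ we have $1\le u_i\ell_i\le M^{N-1}\sqrt p\le p/M$. So the second condition in (5) must fail:
$$H(\delta\beta_i,u_{i-1})>H(M\beta_i,u_i)+\delta.$$
Monotonicity gives $H(M\beta_i,u_i)\ge H(\delta\beta_{i+1},u_i)$. Chaining these inequalities yields $H(\delta\beta_1,u_0)>N\delta=1$, a contradiction.

Now let $V_j=ap^{1-j/2}$ for $j\ge0$. Every $k\in E\cap[a,pa]$ has $\ell(k)\in[V_j,\sqrt p\,V_j)$ for some $j$. Fix $j$ and a $V_j$-bad plateau. We bound the sum of $1/k$ over the corresponding values of $k$ in two ways.

- By (4), the sum is at most $1+\ln\Lambda$.
- Since $\max(1,k-k_0)\le\ell(k)$, there are at most $2\sqrt p\,V_j$ such values. Each is at least $a$, so the sum is at most $2p^{(3-j)/2}$.

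Use the first bound for $j\le2$ and the second for $j\ge3$. The total is at most $T(10+3\ln\Lambda)\le\varepsilon^{-O(1)}$. ∎

It remains to prove Lemma 7. We first show that, under (5), the interior of one family nearly contains the interior of every other family. This is the dichotomy from the introduction.

**Lemma 8.** Let $\rho\ge3r$ and $U\ge u$, and suppose that $H(r,U)\le H(\rho,u)+\delta$. Let $Y$ be the $\rho$-interior of a $u$-family $\mathcal S$ that attains $H(\rho,u)$. Then the $r$-interior $Y'$ of any $U$-family $\mathcal S'$ satisfies $w(Y'\setminus Y)\le2\delta$.

*Proof.* Let $Y_1\supseteq Y$ be the $r$-interior of $\mathcal S$. Since $w(Y_1)\le H(r,U)\le w(Y)+\delta$, we have $w(Y_1\setminus Y)\le\delta$.

For $S\in\mathcal S$, let $\tilde S\subseteq S$ be the set of points of $P$ within distance $r$ of $Y\cap S$. Let $W$ be the union of the sets $\tilde S$. These sets, together with the sets $S'\setminus W$ for $S'\in\mathcal S'$, form a $U$-family. Its $r$-interior contains $Y$.

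Its $r$-interior also contains $Y'\setminus Y_1$. Indeed, a point within $r$ of $W$ is within $2r$ of $Y$, so it lies in $Y_1$ because $\rho\ge3r$. Therefore $w(Y)+w(Y'\setminus Y_1)\le H(r,U)\le w(Y)+\delta$. Adding the two bounds proves the lemma. ∎

The remaining paragraphs of this section prove Lemma 7. We choose $\delta$ at the end. Put
$$\Gamma=\frac{11z}\delta,\qquad R=\Gamma\beta,\qquad B=\left\lceil\frac{80}\delta\Big(\frac{7\Gamma}\delta\Big)^z\right\rceil,\qquad M=\frac{8B(B+1)(2B+1)}\delta.$$
Note that $M\beta\ge4R\ge3\delta\beta$. Call $x\in P$ *far* if $d_C(x)+d_O(x)>R$. By Markov's inequality, the far points have mass at most $\delta$.

**Redundant centers.** Pad $O$ to size $k$. Call $o\in O$ *redundant* if some other $o'\in O$ has $d(o,o')\le2d(o,C)+4R$, and fix such an $o'$ as its *partner*. Let $\ell$ be the number of redundant centers, or $1$ if there are none. The copies used for padding are redundant, so $\ell\ge k-k_0$. From now on, let $u$ satisfy (5).

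Any two non-redundant centers $o,o'$ have $d(C[o],C[o'])>4R$. Otherwise, the one farther from $C$ would be redundant. Call $c\in C$ *clean* if it captures a non-redundant center. Then:

- each clean center captures exactly one non-redundant center;
- clean centers are more than $4R$ apart;
- at most $\ell$ centers of $C$ are not clean.

Call $c$ *crowded* if another center of $C$ is within $2R$ of it. A crowded clean center has a non-clean center within $2R$, and each non-clean center is that close to at most one clean center. So at most $2\ell$ centers are crowded or not clean.

**Frozen, deleted and spare centers.** Call $c\in C$ *frozen* if its cell has mass more than $B/\ell$, or if it captures more than $B$ centers of $O$. In the second case it captures at least $B$ redundant centers. So the set $Z$ of frozen centers has $|Z|\le2\ell/B$. No swap will remove a frozen center. Put
$$\lambda=\lfloor18\ell/B\rfloor,\qquad m=|Z|+\lambda/\delta\le\frac{20\ell}{\delta B}\le\frac\ell4.$$

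We delete $m$ centers from $O$ as follows. If $m>0$, there are exactly $\ell$ redundant centers. Color $O$ red and blue uniformly at random, and take the red redundant centers whose partner is blue. For some coloring this gives a set $\mathcal D$ of at least $\ell/4$ redundant centers whose partners all lie outside $\mathcal D$.

If $o_x\in\mathcal D$, then $x$ is within $3d_O(x)+2d_C(x)+4R$ of the partner of $o_x$. As a function of $x$, this bound has $z$-norm at most $7\Gamma\beta$. Delete the $m$ centers of $\mathcal D$ whose points are cheapest to serve by the partner.

Call $x$ *moved* if $o_x$ is deleted. Let $\sigma(x)$ be the partner of $o_x$ if $x$ is moved, and $o_x$ otherwise. Then
$$\frac1n\sum_{x\text{ moved}}d(x,\sigma(x))^z\le\frac{4m}\ell(7\Gamma\beta)^z\le(\delta\beta)^z.\tag{6}$$

Call the remaining $k-m$ centers of $O$ *survivors*. At least $m$ centers of $C$ capture no survivor, and at least $\lambda/\delta$ of those are not frozen. Among these, call the $\lambda$ centers with the lightest cells *spare*. Their cells have total mass at most $\delta$.

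**Atoms.** Each $c\in C$ that is neither frozen nor spare forms an *atom* together with the survivors that it captures. This atom is *located* at $c$. Each survivor $o$ captured by a frozen center forms an atom on its own, located at $o$. Every survivor lies in exactly one atom, and every atom has at most $B+1$ elements.

An atom is *ordinary* if it consists of just a clean, uncrowded center and the non-redundant center that it captures. All other atoms are *special*.

A special atom contains a crowded or non-clean center, or contains a redundant center, or is a non-redundant center captured by a frozen one. So there are at most $2\ell+\ell+|Z|\le4\ell$ special atoms. Each has at most two elements that are not redundant centers. Hence they have at most $9\ell$ elements in total.

**Pieces.** Let $\mathcal S$ be a $u$-family that attains $H(M\beta,u)$, and let $Y$ be its $M\beta$-interior. A point $x\in Y$ is a *link* if:

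- $x$ is neither far nor moved;
- $c_x$ is neither frozen nor spare;
- $c_x$ and $o_x$ lie in different atoms.

We view $x$ as an edge between these two atoms.

For a link $x$ we have $C[o_x]\ne c_x$ and $d(c_x,C[o_x])\le2d(c_x,o_x)\le2R$. So both centers are crowded, and both atoms are special. By (2), both atoms are located within $2R$ of $x$. Two links at the same atom are therefore within $4R\le M\beta$ of each other, so they lie in the same set of $\mathcal S$.

In a single pass, discard all links at atoms whose links have total mass less than $\delta/(4\ell)$. The discarded links have mass at most $\delta$. A *piece* is a connected component of the graph formed by the special atoms and the remaining links.

Consider a piece with at least two atoms. All links at its atoms, discarded or not, lie in one set of $\mathcal S$, which has mass at most $u$. Each of its atoms has links of mass at least $\delta/(4\ell)$, and each link meets two atoms. So the piece has at most $8u\ell/\delta$ atoms. As $u\ell\ge1$, this bound also covers pieces with one atom. Hence every piece has at most
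$$s=8(B+1)u\ell/\delta$$
elements.

**Balanced swaps.** The *surplus* of a piece is its number of elements from $O$ minus its number of elements from $C$. Ordinary atoms are balanced, so the surpluses sum to $(k-m)-(k-|Z|-\lambda)\le0$.

List the pieces as follows. If the running sum of surpluses is at most $0$ and a piece of positive surplus remains, append such a piece. Otherwise append a piece of non-positive surplus. One exists because the total is at most $0$. The running sum never exceeds $s$, and it is at least $-s$ as long as a positive piece remains. So every run of consecutive pieces has surplus at most $2s$.

If the pieces have fewer than $Bs$ elements in total, let them form one *block*, whose surplus is at most $0$. Otherwise cut the list greedily into blocks of at least $Bs$ elements, and add the leftover pieces to the last block. There are then at most $9\ell/(Bs)$ blocks. In both cases each block has at most $(2B+1)s$ elements, and the positive surpluses of the blocks sum to at most $\lfloor18\ell/B\rfloor=\lambda$. Finally, let each ordinary atom be a block on its own.

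For each block $t$ that contains a survivor, let $In_t$ be its survivors and let $Out_t$ be its centers from $C$. If $Out_t$ is too small, add spare centers that have not been used yet. If it is too large, leave some centers out. The result is a plan with three properties.

(a) The sets $Out_t$ are disjoint and have size at most $(2B+1)s=Mu\ell/B\le p$.

(b) If a center of $Out_t$ captures a survivor $o$, then $o\in In_t$.

(c) The sets $S'_t=\{x:c_x\in Out_t\}$ form an $Mu$-family. This follows from (a), since no $Out_t$ contains a frozen center.

**The error.** Let $Y'$ be the $\delta\beta$-interior of the family in (c). By (5) and Lemma 8, we have $w(Y'\setminus Y)\le2\delta$.

Let $X$ consist of the moved points, the far points, the cells of the spare centers, the discarded links, and $Y'\setminus Y$. Apart from the moved points, $X$ has mass at most $5\delta$. Let $f(x)=d(x,\sigma(x))$ on $X$, and $f(x)=0$ elsewhere. By (6), Hölder's inequality and (3),
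$$\|f\|_z\le\delta\beta+(5\delta)^{1/z-1/q}\beta/\eta.$$

A point $x$ contributes to $\mathrm{Reassign}(t)$ only if $c_x\in Out_t$ and $\sigma(x)\notin In_t$. By (a), this happens for at most one $t$. There are two cases.

- Suppose that $x\in X$. By (b), $C[\sigma(x)]\notin Out_t$. By (2), this center is within $d_C(x)+2f(x)$ of $x$.
- Suppose that $x\notin X$. Then $x\notin Y$, since otherwise $x$ would be a remaining link between two different blocks. Hence $x\notin Y'$. So some $y\in P$ with $d(x,y)\le\delta\beta$ has $c_y\notin Out_t$. By (2), this center is within $d_C(x)+2\delta\beta$ of $x$.

Put $\xi=4\delta+2(5\delta)^{1/z-1/q}/\eta$. If $\xi\le1$, Minkowski's inequality gives
$$\sum_t\mathrm{Reassign}(t)\le(\|C\|_z+\xi\beta)^z-\|C\|_z^z\le z(11z)^{z-1}\xi\beta^z.$$
Together with (6), the error is at most $(\delta^z+z(11z)^{z-1}\xi)\beta^z$. Because $q>z$, some integer $1/\delta\le\eta^{-O(1)}$ makes $\xi\le1$ and makes this error at most $\eta\beta^z$. Then $M\le\eta^{-O(1)}$ as well. This proves Lemma 7. ∎

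## 4 Reaching the Bound by Sampling

In this section $F=\mathbb R^D$, $z=2$ and $q>2$. A sampling algorithm need not reach a $p$-stable solution. However, Observation 5 allows the centers of a plan to be replaced by approximations, and this is enough.

**The Algorithms.** Multi-swap $k$-means++ [BCLP23] starts from the $k$-means++ solution. In each step it draws $p$ independent $D^2$-samples. It then keeps the best $k$ points among the current centers and the samples.

The *averaging variant* adds $p$ further candidates in each step. Each is the mean of $\lceil1/\eta\rceil$ independent uniform samples from $P$, where $\eta=\varepsilon/100$ as before.

**Theorem 9.** Let $E$ be the set constructed for Theorem 3, and let $k\notin E$. Each of the following holds with probability at least $0.9$. The running times hide factors that depend only on $\varepsilon,p,q$.

1. In time $nD\,k^{O(p)}$, multi-swap $k$-means++ finds $C$ with $\|C\|_2\le\sqrt2\|O'\|_2+\varepsilon\|O'\|_q$ for every set $O'$ of at most $k$ centers.
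2. In time $nD\,k^{O(p/\varepsilon)}$, the averaging variant finds $C$ that satisfies (1).

The constant $\sqrt2$ is optimal for centers chosen from $P$. If $P$ consists of $n$ orthonormal vectors, the origin is at distance $1$ from every point, while any $k$ input points have cost at least $2(1-k/n)$.

*Proof.* If $b(k)=0$, then $k$-means++ already has cost $0$. Otherwise let $\beta$ and $O$ be those of the plateau of $k$. By [AV07], $k$-means++ has expected ratio $O(\log2k)$. So with probability $0.95$ the initial cost is $O(\beta^2\log2k)$. The cost never increases afterwards.

*Part 1.* Let $\mathrm{ALG}$ be the current cost, and take a plan for the current centers against $O$. For each $o$ in the plan, let $v_o=\mathrm{cost}(Q_o,\mu(Q_o))$, with $v_o=0$ if $Q_o$ is empty. Put
$$A_o=(2+8\eta)v_o+\eta\,\mathrm{ALG}/k,\qquad\Theta=\mathrm{ALG}-\sum_oA_o-\sum_t\mathrm{Reassign}(t).$$
Call $\hat o$ *acceptable* for $o$ if $\mathrm{cost}(Q_o,\hat o)\le A_o$.

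Suppose that $\Theta>0$. The plan has at most $k$ swaps. So by Observation 5, some swap $t$ lowers the cost by at least $\Theta/k$ for every choice of acceptable points. By Lemma 2, with probability at least $(\eta^4/(18k))^p$, the current centers and the samples include an acceptable point for every $o\in In_t$. The step then gains at least $\Theta/k$.

We now choose the plan.

- If $\mathrm{ALG}>400\beta^2$, use the first plan of Lemma 6. It has $\sum_ov_o\le\mathrm{ALG}/400$ and $2G\le0.42\,\mathrm{ALG}$. So $\Theta\ge\mathrm{ALG}/2$.
- Otherwise use a plan of error at most $\eta\beta^2$, which exists because $k$ is good. Then $\Theta\ge(1-\eta)\mathrm{ALG}-(2+8\eta)(1+\eta)\beta^2$.

Thus $\Theta\ge\eta\,\mathrm{ALG}$ whenever $\mathrm{ALG}>2(1+8\eta)\beta^2$. The cost therefore reaches this threshold within $O_{\varepsilon,p}(k^{p+2})$ steps in expectation. With probability $0.95$ it does so within twenty times as many steps. At that point $\|C\|_2\le\sqrt2(1+6\eta)b(k)$, which implies the claim. Each step takes time $nD\,k^{O(p)}$.

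*Part 2.* Define $\gamma$ by $\gamma^{1-2/q}=\eta^3$. Call $o$ *heavy* if $w(Q_o)\ge\gamma/k$. For heavy $o$, lower $A_o$ to $(1+2\eta)v_o$.

We use the averaging argument of [IKI94]. With probability at least $(\gamma/k)^{\lceil1/\eta\rceil}$, all samples of an averaged candidate fall in $Q_o$. Given this event, the expected squared distance from their mean to $\mu(Q_o)$ is at most $\eta v_o/w(Q_o)$. By Lemma 1 and Markov's inequality, the candidate is then acceptable with probability at least $1/2$.

The case $\mathrm{ALG}>400\beta^2$ is as before. In the other case, the sets $Q_o$ of the non-heavy centers have total mass at most $\gamma$. By Hölder's inequality, (3) and the bound on the error, their values $v_o$ sum to at most $\gamma^{1-2/q}(\beta/\eta)^2+\eta\beta^2=2\eta\beta^2$. Hence
$$\Theta\ge(1-\eta)\mathrm{ALG}-(1+6\eta)\beta^2.$$
This is at least $\eta\,\mathrm{ALG}$ whenever $\mathrm{ALG}>(1+9\eta)\beta^2$. A step now succeeds with probability $\Omega_{\varepsilon,p,q}(k^{-p\lceil1/\eta\rceil})$, and we conclude as in Part 1. ∎

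## 5 Lower Bounds

We first show that the rate $1/\log p$ cannot be improved, even for $q=\infty$.

**Theorem 10.** Let $p\ge2$ and $m\ge1$, and put $s=100p$ and $t=101p$. There is a Euclidean $k$-means instance with $F=\mathbb R^D$ and $n=(st)^m$ that has the following property. For every $0\le j<m$ and every $k\in[s(st)^j,\,t(st)^j]$, there are a $p$-stable set $C$ of $k$ centers and a set $O$ of at most $k$ centers with $\|C\|_2\ge1.2\|O\|_\infty$.

Each of these $m$ intervals contributes at least $1/101$ to $\sum1/k$. So for $\varepsilon<0.2$, guarantee (1) fails on an $\Omega(1/\log p)$ fraction of the values $k\le n$.

*Proof.* Let $u_1,\dots,u_s$ form a regular simplex centered at the origin, with $|u_a|^2=3/2$. Let $f_1,\dots,f_t$ be orthonormal and orthogonal to the $u_a$. Put $\tau=1/(100p)$. The set $P$ consists of all vectors $(x_0,\tau x_1,\dots,\tau^{m-1}x_{m-1})$ in which every $x_i$ has the form $u_a+f_b$.

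Fix $j$ and rescale by $\tau^{-j}$. The points that share $x_0,\dots,x_{j-1}$ form a *group*. There are $N=(st)^j$ groups, and their affine hulls are more than $100$ apart.

After a translation, the points of a group have the form $f_b+v$ with $v=u_a+y$. Here $y$ lies in the later coordinates, has mean zero, is independent of $(a,b)$, and satisfies $|y|^2\le3\tau^2$. The points of a group with the same $b$ form a *column*. We weight points so that each column has weight $1$. Within a column, $v$ has mean zero, satisfies $1.5\le|v|^2\le1.6$, and has variance at most $\kappa=1/(66p)$ in every direction.

Let $O$ consist of the points $u_a$ of every group. Then $|O|=sN$ and $\|O\|_\infty^2\le1.01$.

To define $C$, give the $i$-th group $k_i\in[s,t]$ centers, where $\sum_ik_i=k$. Give $k_i-1$ of its columns the *private* center $f_b$. The other $t-k_i+1\le p+1$ columns share one center, at the mean of their vectors $f_b$. Every point pays at least $|v|^2$, so $\|C\|_2^2\ge1.5$. If $V$ is the weighted sum of all values $|v|^2$, then the weighted cost of $C$ is at most $V+tN-k$.

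It remains to show that $C$ is $p$-stable. Perform any swap of size at most $p$. Call a column *kept* if it has a private center that was not removed. Call all centers of the new solution, other than these private ones, *free*. Each group has at most $3p$ columns that are not kept.

Let $\psi(x)=|v|^2$ on kept columns and $\psi(x)=|v|^2+1$ on the others. No remaining private center serves $x$ at cost below $\psi(x)$. We claim that each free center saves at most $1$ relative to $\psi$. If $h$ columns are kept, the new cost is then at least $V+(tN-h)-(k-h)=V+tN-k$, as required.

To prove the claim, let $S$ be the set of points that a free center $\zeta$ serves at cost below $\psi$, and assume that $S$ is nonempty. It lies in one group, since $\psi\le2.6$. Let $c_b$ be its weight in column $b$, and let $c=\sum_bc_b$. Let $c_K$ be its weight in kept columns. Let $W_b$ be the weighted sum of $v$ over the points of $S$ in column $b$.

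We have $\psi(x)=|x|^2-1$ on kept columns and $\psi(x)=|x|^2$ on the others. Optimizing over $\zeta$ therefore bounds the saving by
$$\frac{\sum_bc_b^2+|\sum_bW_b|^2}{c}-c_K.$$
By Cauchy–Schwarz for covariances, $|W_b|^2\le\kappa c_b(1-c_b)$. Split $\sum_bW_b=W_K+W_R$ into the kept columns and the rest. Since $t\kappa\le1.6$ and $|v|^2\le1.6$,
$$|W_R|^2\le3p\kappa\sum_{b\text{ not kept}}c_b(1-c_b),\qquad|W_K|^2\le1.6\min\Big(c_K^2,\ \sum_{b\text{ kept}}c_b(1-c_b)\Big).$$
Hence
$$|W_K+W_R|^2\le5|W_R|^2+\tfrac54|W_K|^2\le c_K^2+\sum_bc_b(1-c_b).$$
The saving is at most $(c+c_K^2)/c-c_K\le1$. ∎

Next we show that Theorem 3 needs $q>z$.

**Theorem 11.** For every $p$ there are arbitrarily large $K$, and instances in Euclidean space with $z=2$ and finite $F$, with the following property. For at least a $1/5$ fraction of the values $k\le K$, weighted by $1/k$, some $p$-stable set of $k$ centers costs at least $1.1$ times the optimum.

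*Proof.* Take a bipartite graph with left degree $6$, right degree $3$ and girth greater than $2p$. Such graphs exist for all degrees and girths [FLS+95]. Let $n_0$ be its number of edges.

For $j=1,\dots,m$, level $j$ uses $2^j$ copies of the graph, with $n_j=2^jn_0$ edges in total. Every vertex $v$ has its own basis vector $e_v$. Level $j$ contains the point $4^{-j}(e_u+e_v)$ for each of its edges $uv$. It also contains $n_j$ *fillers* $4^{-j}\sqrt2\,e$, each with a fresh basis vector $e$. We add so many copies of the origin that removing a center at the origin never helps. The candidates are the points of $P$ and the vertices $4^{-j}e_v$.

Fix $j$ and $0\le b\le n_j/2$. Let $C$ consist of the origin, all points of the levels below $j$, the $n_j/3$ right vertices of level $j$, and $b$ fillers of level $j$.

Measure costs as sums, in units of $16^{-j}$. Then $C$ costs at most $n_j+2n_j+4n_j/7=25n_j/7$. Replacing the right vertices by the $n_j/6$ left vertices and $n_j/6$ more fillers saves $n_j/3$. So the ratio is at least $75/68>1.1$.

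To prove stability, charge $2$ for each center. A swap does not change the total charge. While the origin is a center, cost plus charge is a sum of independent terms, one for each copy of the graph and one for each filler. No term can decrease:

- Below level $j$ the cost is zero, and removing a center raises it by at least $16$.
- Above level $j$, a new center saves at most $6/16$.
- A filler of level $j$ contributes $2$ whether or not it is a center.
- In a copy of level $j$, suppose that we remove $g\le p$ right vertices, and add $h\le p$ left vertices and $h'$ points. These $g+h$ vertices induce a forest, so at least $3g-(g+h)$ edges are left with no endpoint among the centers. The cost rises by at least $2g-h-2h'$, while the charge changes by $2(h+h'-g)$.

The sizes $|C|$ are distinct for distinct pairs $(j,b)$, and are at most $3n_j$. So each level contributes at least $1/6$ to $\sum1/k$. Take $K=3n_m$, so that $\sum_{k\le K}1/k=m\ln2+O(\log n_0)$. For large $m$, the fraction exceeds $1/5$. ∎

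## Conclusion and Future Directions

Larger swaps cannot lower the worst-case locality gap of $k$-means below $9$. Up to a higher-moment error term, however, they confine bad local optima to a fraction of the values of $k$ that is $\Theta(1/\log p)$ in the worst case, for fixed small $\varepsilon$.

Two questions remain open. What is the optimal dependence on $\varepsilon$ in Theorem 3? Can the first guarantee of Theorem 9 be obtained in time $\tilde O_\varepsilon(nDk)$?
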